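# SHARP THRESHOLDS FOR A RANDOM MATRIX ENSEMBLE WITH A PREFERRED BASIS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Haar measure on the auxiliary unitary matrix of the Moshe–Neuberger–Shapiro ensemble is replaced by other invariant weights. Some weight yields Poisson statistics if and only if the coupling satisfies $b/N\to\infty$, whereas the Haar measure needs $b\gg N^2$. If the repulsion exponent of the auxiliary eigenvalues is lowered from $2$ to $2-\gamma/N$, with $\gamma$ fixed, the Poisson regime survives for $\gamma<2$ and is absent at every coupling for $\gamma>2$. In the critical regime $N/\sqrt b\to A$ the threshold is $\gamma=2A/(1-e^{-A})$: below it the level statistics is unchanged, and above it the mean square level increases.

---

Random matrix ensembles that pass from Wigner–Dyson to Poisson statistics have been studied since the work of Rosenzweig and Porter$^{[1]}$. Most of them single out a basis. Moshe, Neuberger and Shapiro$^{[2]}$ found one that is $U(N)$ invariant. They let the eigenvectors of a unitary matrix $U$ play the role of the preferred basis and integrated over $U$:

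$$P(H)\propto\int dU\,w(U)\,\exp\{-{\rm Tr}H^2-b\,{\rm Tr}([U,H][U,H]^\dagger)\},\tag{1}$$

with $dU$ the Haar measure and $w=1$. The levels of $H$ are then free fermions at finite temperature. Their statistics is that of the GUE for $b\ll N^2$, is Poisson for $b\gg N^2$, and belongs to a critical family when $N/\sqrt b\to A\in(0,\infty)$.

The ensemble has since been analyzed rigorously$^{[3,4]}$, related to power-law banded matrices$^{[5]}$, and carried over to other symmetry classes$^{[6]}$. Ref. [2] motivates the Haar measure by the repulsion it induces between the eigenvalues of $U$, and suggests enlarging the model by further invariant terms in the exponent. A class function $w\ge0$ is such a term. This letter determines how far the coupling and the repulsion can be weakened in this way. We know of no earlier result on either question.

The starting point is the Gaussian integral over $H$. In the eigenbasis of $U$, with eigenvalues $u_j=e^{i\theta_j}$, the entries of $H$ are independent and have variances

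$$\sigma_{jl}^2=\frac1{2(1+b|u_j-u_l|^2)}.\tag{2}$$

The phases therefore have a density proportional to

$$w\,e^{-R},\qquad R=\sum_{j<l}\log\Big(1+\frac1{b|u_j-u_l|^2}\Big).\tag{3}$$

For $w=1$ this is Gaudin's gas$^{[7]}$. The integration over $H$ has produced an attraction that cancels the Haar repulsion exactly at long distances. We shall see that the margin of safety is only of order $1/N$.

Let $x_1<\dots<x_N$ be the levels, $s_i=x_{i+1}-x_i$ the spacings, and ${\cal N}(J)$ the number of levels in an interval $J$. A *window* is a sequence of $k$ consecutive spacings, and $\bar s$ is their mean. We call the statistics *Poisson* if, for every fixed $k$, a uniformly chosen window divided by $\bar s$ has the same limit law as for $k$ independent exponential variables. This definition needs no unfolding.

We call an observable ${\cal F}$ *extensive* if adding or removing one level changes it by at most a constant. Examples are ${\cal N}(J)$ and the sum of a bounded function over all windows. Constants $C,c>0$ may depend on the parameters that are held fixed, but never on $N$ or $b$.

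The weights with weakened repulsion are

$$w_\gamma(U)=\prod_{j<l}|u_j-u_l|^{-\gamma/N},\qquad\gamma\ge0\ \text{fixed},\tag{4}$$

and $\langle\cdot\rangle_\gamma$ denotes the corresponding average. Our results are the following.

**(I)** *Whatever the weights, Poisson statistics requires $b/N\to\infty$. Conversely, for every sequence with $b/N\to\infty$ there are smooth positive weights for which the statistics is Poisson.*

**(II)** *Let $w=w_\gamma$. If $\gamma<2$ and $b/N^2\to\infty$, the statistics is Poisson. If $\gamma>2$, no sequence of couplings gives Poisson statistics. In that case, for large $N$, every $b\ge N^2$ and every interval $J$ of length $\tau/N$ with $\tau\le1/10$,*

$$\langle({\cal N}(J)-1)_+\rangle_\gamma\le\frac{C\tau^2}{\log(1/\tau)}.\tag{5}$$

**(III)** *Let $w=w_\gamma$ and $N/\sqrt b\to A\in(0,\infty)$, and put*

$$\gamma_*(A)=\frac{2A}{1-e^{-A}}.\tag{6}$$

*If $\gamma<\gamma_*$, then $\langle{\cal F}\rangle_\gamma-\langle{\cal F}\rangle_0=o(N)$ for every extensive observable, and also for ${\cal F}={\rm Tr}H^2$. If $\gamma>\gamma_*$, then $\langle{\rm Tr}H^2\rangle_\gamma-\langle{\rm Tr}H^2\rangle_0\ge cN$ for large $N$.*

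**(IV)** *Let $w=\prod_{j<l}|u_j-u_l|^{-\alpha}$ with fixed $0<\alpha\le2$. With probability tending to one, uniformly in $b$, all the variances (2) lie in $[c,1/2]$. Given such a $U$, the bulk statistics is that of the GUE.*

We begin with the necessary condition in (I). Fix $U$ and put $B=1+4b$. The exponent in (1) plus $B\,{\rm Tr}H^2$ is convex in $H$, and integrals of log-convex functions are log-convex. After integration over the eigenvectors, the levels therefore have a density

$$\prod_{i<m}(x_m-x_i)^2\exp\Big\{-B\sum_ix_i^2+F(x)\Big\},\tag{7}$$

with $F$ smooth, convex and symmetric. The same form holds for any Gaussian matrix, centered or not, with independent entries of variance at least $1/(2B)$. Convexity and symmetry give $\omega_i=\partial_{i+1}F-\partial_iF\ge0$.

For a bounded Lipschitz function $g$, integration by parts with $\partial_{i+1}-\partial_i$ gives

$$\Big\langle2g'(s_i)+g(s_i)\Big(\frac4{s_i}-2T_i-2Bs_i+\omega_i\Big)\Big\rangle=0,\qquad T_i=\sum_{m\ne i,i+1}\frac{s_i}{(x_m-x_i)(x_m-x_{i+1})}.\tag{8}$$

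There are no boundary terms, since (7) vanishes when two levels meet. Every term of $T_i$ is positive.

We sum (8) with the weights $\chi_i=i(N-i)/N^2$. They satisfy $\sum\chi_i\le N/6$ and

$$\sum_i\chi_is_i=\frac1{N^2}\sum_{i<m}(x_m-x_i),\qquad\sum_i\chi_i\Big(\frac4{s_i}-2T_i\Big)=\frac4{N^2}\sum_{i<m}\frac{m-i}{x_m-x_i}>0.$$

Put $\ell=\langle\sum\chi_is_i\rangle$. The choice $g=1$ gives $\langle\sum\chi_i\omega_i\rangle\le2B\ell$. Now take $g(s)=\min(s,\Lambda)$ and keep only the term $m=i+2$ of $T_i$. The result is

$$\Big\langle\sum_{i\le N-2}\chi_i\,\frac{\min(s_i,\Lambda)\,s_i}{s_{i+1}(s_i+s_{i+1})}\Big\rangle\le\frac N2+\Lambda B\ell.\tag{9}$$

Both sides are linear in the law of $H$, so (9) survives averaging over $U$ with any weight.

For a window, let $\Psi$ be $1/k$ times the sum, over its adjacent pairs, of the fraction in (9) with $\Lambda$ replaced by $\bar s$. This quantity is scale invariant. For independent exponentials $\Psi\to\infty$ in probability as $k\to\infty$, by the ergodic theorem, because $1/s_{i+1}$ has infinite mean. Suppose the statistics is Poisson and let $M$ be arbitrary. Then for a suitable $k$ and large $N$, on average all but $N/10$ windows have $\Psi>M$.

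Take $\Lambda=100\ell/N$. In the middle half of the spectrum $\chi_i\ge3/16$, so on average at most $0.06N$ windows there have $\bar s>\Lambda$. At least $0.3N$ windows in the middle half thus have both $\bar s\le\Lambda$ and $\Psi>M$. Eq. (9) gives $M/20\le1/2+100B\ell^2/N^2$. Since $\ell^2\le\langle{\rm Tr}H^2\rangle/N$, Poisson statistics requires

$$(1+4b)\,\langle{\rm Tr}H^2\rangle/N^3\to\infty.\tag{10}$$

By (2), $\langle{\rm Tr}H^2\rangle\le N^2/2$. Hence $b/N\to\infty$.

To reach this bound we make $U$ highly degenerate. Coupled GUE blocks are a classical model$^{[8]}$, and the resolvent flow below is in the spirit of Ref. [9]. Fix $K$, and let the eigenvalues of $U$ be the $K$-th roots of unity, with multiplicities differing by at most one. Then $H=H_0+Z$, where $H_0$ is a direct sum of $K$ independent GUE blocks. The entries of $Z$ have variance at most $\sigma^2=K^2/(32b)=o(1/N)$.

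Realize $Z$ as the value at time $1$ of a matrix Brownian motion, and put $H_t=H_0+Z_t$. At each $t\le1$ we have $\|H_t\|\le W=C\sqrt N$, except with probability $e^{-N}$.

We use Theorem 3 of Ref. [10], in rescaled form. If a fixed Hermitian matrix is added to independent GUE diagonal blocks with sizes of order $N$ and entry variances of order one, then $\langle{\cal N}(J)({\cal N}(J)-1)\rangle\le CN|J|^2$ for every $J$. Write $G=(H_t-E-iy)^{-1}$ and

$$\Xi(y)=\int({\rm Im\,Tr}\,G)^2dE=\pi\sum_{i,m}\frac{2y}{(x_i-x_m)^2+4y^2}.$$

Cutting the axis into intervals of length $y$ gives $\Xi\le(C/y)\sum_J{\cal N}(J)^2$. Therefore

$$\langle\Xi(y)\rangle\le CN/y\qquad(y\le N^{-1/2}).\tag{11}$$

Let $m_a$ be the trace of $G$ over the block $a$. Analyticity gives $\int m_a^2\,dE=0$, so $\int|m_a|^2dE=2\int({\rm Im}\,m_a)^2dE$. Hence $\int(\sum_a|m_a|)^2dE\le2K\Xi$.

By Itô's formula, ${\cal L}_t={\rm Tr}\log(H_t-E-i\eta)$ has a drift of modulus at most $\frac12\sigma^2(\sum_a|m_a|)^2$. Its martingale part has quadratic variation at most $\sigma^2{\rm Tr}\,GG^\dagger\,dt$, and $\int{\rm Tr}\,GG^\dagger dE=\pi N/\eta$. For $\eta=\epsilon/\sqrt N$ with fixed $\epsilon\le1$, it follows that

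$$\int_{-W}^W\langle|{\cal L}_1-{\cal L}_0|\rangle\,dE\le C(W\sigma^2N/\eta)^{1/2}+C\sigma^2N/\eta=o(\sqrt N).\tag{12}$$

At $\eta=0^+$, the quantity $-\pi^{-1}{\rm Im}\,{\cal L}_t$ counts the levels below $E$. Passing from $0^+$ to $\eta$ changes it by at most $\int_0^\eta|{\rm Tr}\,G|\,dy$. By (11) and the Cauchy–Schwarz inequality, the mean integral of this error over $[-W,W]$ is at most $C\sqrt{WN\eta}=C\sqrt{\epsilon N}$.

Since $\epsilon$ is arbitrary, the counting functions of $H$ and $H_0$ differ by $o(\sqrt N)$ in $L^1$, in probability. This distance equals $\sum_i|x_i(H)-x_i(H_0)|$. A typical level thus moves by $o(N^{-1/2})$, which is negligible compared with the spacing.

The windows of $H$ therefore have the same limit law as those of $H_0$. This is the law for a superposition of $K$ independent sine processes of equal density, and it tends to the Poisson law as $K\to\infty^{\,[1,11]}$. Letting $K$ grow slowly enough with $N$ gives Poisson statistics. At fixed $N$ and $b$ the law of $H$ is continuous in $U$ in total variation, so the weight can be taken smooth and positive. This proves (I).

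For the remaining statements we need two facts about the gas (3). All integrals over phases are taken with $\prod d\theta_j/2\pi$. Define $q\in(0,1)$ by $q+q^{-1}=2+1/b$, so that $\log(1/q)\le b^{-1/2}$. Cauchy's determinant gives $e^{-R}=(1-q)^N\det L(u_j,u_l)$, where the kernel $L(u,v)=(1-qu\bar v)^{-1}$ has nonzero eigenvalues $1,q,q^2,\dots$. The first fact follows:

$$Z_0=\int e^{-R}=q^{N(N-1)/2}\prod_{k=1}^N\frac{k(1-q)}{1-q^k}\ge e^{-N^2/(2\sqrt b)}.\tag{13}$$

The second is a stability bound. Put $y_{jl}=\sqrt b\,|u_j-u_l|/N$. For $b\ge1$ and $\epsilon>0$,

$$\frac1N\sum_{j<l}\log^+\frac\epsilon{y_{jl}}\le C\sqrt{\epsilon N(R+N)}+\frac RN.\tag{14}$$

To see this, cut the circle into equal arcs of length between $b^{-1/2}/2$ and $b^{-1/2}$, with occupation numbers $n_a$. Each pair within an arc contributes at least $\log2$ to $R$, so $\sum n_a^2\le C(R+N)$. Let $n(r)$ count the pairs with $Ny_{jl}\le r$. For $r\ge1$ the partners of a given point lie in at most $Cr$ arcs, and Cauchy–Schwarz gives $n(r)\le CN\sqrt{r(R+N)}$. The sum in (14) equals $\int_0^{\epsilon N}n(r)\,dr/r$, and the range $r\le1$ contributes at most $R/2$. This proves (14).

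Consider now $\gamma>2$. The phases collapse, as in mean-field gases with logarithmic attraction$^{[12]}$, until the repulsion $R$ stops them. Define

$$Y=\min_j\sum_{l\ne j}\log(1+y_{jl}).$$

We have $\sum_{j<l}\log(1+y_{jl})\ge NY/2$ and $1/y\le2\max(1,1/y)/(1+y)$. For large $N$, Eq. (14) with $\epsilon=1$ then bounds the unnormalized density:

$$e^{-R}\prod_{j<l}y_{jl}^{-\gamma/N}\le\exp\{CN-R/2-\gamma Y/2\}.\tag{15}$$

Suppose first that $1\le b\le N^2$. Then $y_{jl}\le2$, and by (13) the left side of (15) has integral at least $e^{-CN^2/\sqrt b}$. Hence $\langle e^{R/2}\rangle\le e^{CN^2/\sqrt b}$ and $\langle R\rangle\le CN^2/\sqrt b$. Eq. (2) gives

$$\langle{\rm Tr}H^2\rangle=\frac N2+\Big\langle\sum_{j<l}\frac1{1+b|u_j-u_l|^2}\Big\rangle\le\frac N2+\langle R\rangle.\tag{16}$$

The quantity in (10) stays bounded, so the statistics is not Poisson. The range $b\le1$ is covered by (I).

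Now let $b\ge N^2$ and put $\phi=N/\sqrt b\le1$. Restrict $u_2,\dots,u_N$ to the arc of length $\phi$ that starts at $u_1$. There $y_{jl}\le1$, and the uniform average of $R$ is at most $CN$. By Jensen's inequality, the left side of (15) has integral at least $\phi^{N-1}e^{-CN}$.

On the other hand, for every $p>1$,

$$\int e^{-pY}\le\sum_j\int\prod_{l\ne j}(1+y_{jl})^{-p}\le N(C\phi)^{N-1}.$$

Choose $\kappa\in(0,1/2]$ with $\gamma/2-\kappa>1$. Then (15) gives $\langle e^{\kappa(R+Y)}\rangle\le e^{CN}$, and so

$$\langle R+Y\rangle\le CN,\qquad\langle{\rm Tr}H^2\rangle\le CN.\tag{17}$$

However large $b$ is, most phases lie in an arc of length $O(N/\sqrt b)$. The corresponding entries of $H$ have variance at least of order $N^{-2}$.

We must show that this produces level repulsion, in spite of the sites outside the arc. We use a counting argument of the type introduced by Minami and by Combes, Germinet and Klein$^{[13]}$. Let a Hermitian matrix of size at most $N$ have Gaussian diagonal entries of variance $1/2$, independent of each other and of the remaining entries. Let $J=[E,E+\delta)$.

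Lower the diagonal entries by $\delta$, one at a time, and let $\xi_j\in\{0,1\}$ be the number of levels that cross $E$ at step $j$. Then ${\cal N}(J)=\sum_j\xi_j$. By the Schur complement formula, $\xi_j=1$ only if the $j$-th diagonal entry lies in an interval of length $\delta$ determined by the other entries. This has conditional probability at most $\delta$.

Deleting row and column $j$ lowers the number of levels in any interval by at most one. Induction therefore gives, for arbitrary intervals,

$$\Big\langle\prod_{p=1}^n({\cal N}(J_p)-p+1)_+\Big\rangle\le\prod_{p=1}^nN|J_p|.\tag{18}$$

Put $\delta=\tau/N$ and $D=(10\tau)^{-1/2}\ge1$, and condition on $U$. Let $j_*$ attain the minimum in $Y$, and let ${\cal S}=\{l:y_{j_*l}\le D\}$. The fraction $\varepsilon$ of sites outside ${\cal S}$ is at most $Y/(N\log(1+D))$. Thus $\langle\varepsilon\rangle\le C/\log(1/\tau)$ by (17). For $j,l\in{\cal S}$ we have $\sigma_{jl}^2\ge\tau/N^2$.

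Lower the entries in ${\cal S}$ first. By the additivity of inertia, $\sum_{j\in{\cal S}}\xi_j$ is the number of eigenvalues in $[0,\delta)$ of the Schur complement

$$X=H_{\cal SS}-E-H_{{\cal SS}^c}(H_{{\cal S}^c{\cal S}^c}-E)^{-1}H_{{\cal S}^c{\cal S}}.$$

If ${\cal N}(J)\ge2$, there are two possibilities. Either $X$ has two eigenvalues in $[0,\delta)$, or some $j\notin{\cal S}$ has $\xi_j=1$ while the matrix with site $j$ deleted has a level in $J$. The second possibility has probability at most $\varepsilon N\delta\cdot N\delta=\varepsilon\tau^2$.

For the first, condition on the entries outside $H_{\cal SS}$. The eigenvalues of $X$ then obey (18), and they have a density (7) with $B=N^2/(2\tau)$. Consider a consecutive pair with midpoint in $[0,\delta)$ and spacing $s$. Let $d_m$ be the distances from the midpoint to the other eigenvalues. Given the midpoint and the other eigenvalues, $s$ has density proportional to

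$$s^2e^{-Bs^2/2}\,e^{F}\prod_m\Big(1-\frac{s^2}{4d_m^2}\Big)^2.\tag{19}$$

Here $F$ is even and convex in $s$, hence nondecreasing for $s\ge0$.

Put $r=\sqrt\tau/N$, and call the pair *isolated* if $\sum_mr^2/d_m^2\le1$. For an isolated pair, the Gaussian factor and the product in (19) lie between $c$ and $1$ on $0<s<r$. The conditional probability of $s<\delta$ is therefore at most $C(\delta/r)^3=C\tau^{3/2}$ times that of $s<r$. Pairs with $s<r$ lie in $[-r,2r)$, so by (18) their mean number is at most $9\tau$. Isolated pairs in $[0,\delta)$ thus occur with probability at most $C\tau^{5/2}$.

If a pair in $[0,\delta)$ is not isolated, then with $J_p=[-2^{p+1}r,2^{p+1}r)$,

$$1\le\sum_m\min(1,r^2/d_m^2)\le4\sum_{p\ge0}4^{-p}({\cal N}_X(J_p)-2)_+.$$

Apply (18) to the three intervals $[0,\delta)$, $[0,\delta)$ and $J_p$. This event too has probability at most $C\tau^{5/2}$.

Altogether ${\rm Prob}({\cal N}(J)\ge2\mid U)\le\varepsilon\tau^2+C\tau^{5/2}$. By (18), the occurrence of three or more levels adds at most $\tau^3$ to $\langle({\cal N}(J)-1)_+\rangle$. Averaging over $U$ proves (5).

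Eq. (5) excludes Poisson statistics. By (17) there is a constant $V$ such that, on average, at least $N/2$ windows lie in $[-V,V]$ and have $\bar s\le8V/N$. Fix a small $\epsilon$. For large $k$, Poisson statistics would give all but $N/10$ windows more than $\epsilon k/2$ spacings below $\epsilon\bar s$. There would then be at least $\epsilon N/5$ spacings in $[-V,V]$ shorter than $8V\epsilon/N$.

Cover $[-V,V]$ by intervals of length $16V\epsilon/N$ that overlap by halves. Eq. (5) bounds the same number by $C\epsilon N/\log(1/\epsilon)$. This is a contradiction for small $\epsilon$, and it completes the case $\gamma>2$ of (II).

Below the thresholds we compare with the Haar ensemble. Hadamard's inequality for the Vandermonde determinant gives $w_\gamma\ge N^{-\gamma/2}$. By Hölder's inequality, every event $\Omega$ satisfies

$${\rm Prob}_\gamma(\Omega)\le N^{\gamma/2}\,\langle w_{p\gamma}\rangle_0^{1/p}\,{\rm Prob}_0(\Omega)^{1-1/p},\qquad p>1.\tag{20}$$

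Exponentially unlikely events therefore remain so whenever $\langle w_{p\gamma}\rangle_0\le e^{o(N)}$.

Let $\gamma<2$ and $b/N^2\to\infty$, and choose $p$ with $p\gamma<2$. Dyson's integral$^{[14]}$ states that $\int w_{\gamma}=\Gamma(1-\gamma/2)/\Gamma(1-\gamma/2N)^N$ for $\gamma<2$, which is bounded in $N$. With (13), this gives $\langle w_{p\gamma}\rangle_0\le e^{o(N)}$.

In the Haar ensemble, the levels have density $\det(e^{-b(x_i-x_m)^2})/Z_0$ relative to independent Gaussian variables$^{[2]}$. The determinant is at most one, so this density is at most $e^{o(N)}$. Independent variables have Poisson statistics, and by the bounded differences inequality a sum over windows deviates from its mean by $\epsilon N$ with exponentially small probability. Eq. (20) completes the proof of (II).

In the critical regime we need the exponential growth rate of $\langle w_\gamma\rangle_0$. Let $\varphi$ be continuous on the circle. Then

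$$N^{-1}{\rm Tr}(e^\varphi L)^n\to\frac1{nA}\int e^{n\varphi}\qquad(n\ge1).$$

This follows in the Fourier basis when $e^\varphi$ is a trigonometric polynomial. It extends by uniform approximation, since $\|L\|=1$ and ${\rm Tr}L=O(N)$. Convergence of these moments gives

$$\frac1N\log\det(1+e^{\mu+\varphi}L)\to\int\Pi(\mu+\varphi),\qquad\Pi(\mu)=\frac1A\int_0^\infty\log(1+e^{\mu-k})\,dk.\tag{21}$$

The determinant is the grand partition function of the phases, and the particle number is a sum of independent Bernoulli variables. If $\mu$ is chosen to make its mean $N$, its most probable value is $N^{\,[15]}$, and this value has probability at least $c/\sqrt N$. Hence $N^{-1}\log\langle e^{\sum\varphi(\theta_j)}\rangle_0$ converges to $\inf_\mu[\int\Pi(\mu+\varphi)-\mu]$ minus the same expression at $\varphi=0$.

This limit is differentiable in $\varphi$. By the Gärtner–Ellis theorem$^{[16]}$, the empirical measure of the phases obeys a large deviation principle at speed $N$, with the Legendre transform as rate function. Since $\Pi'(\mu)=A^{-1}\log(1+e^\mu)$, the rate of a density $\rho$ is

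$$I_A(\rho)=\int f_A(\rho),\qquad f_A(1)=f_A'(1)=0,\qquad\rho f_A''(\rho)=h(A\rho),\qquad h(x)=\frac x{1-e^{-x}}.\tag{22}$$

Singular measures have infinite rate.

Write ${\cal E}(\rho)=-\iint\log|u-v|\,\rho(u)\rho(v)=\sum_{n\ge1}|\hat\rho_n|^2/n$. We claim that

$$\frac1N\log\langle w_\gamma\rangle_0\to\Phi(\gamma,A)=\sup_\rho\Big[\frac\gamma2{\cal E}(\rho)-I_A(\rho)\Big].\tag{23}$$

The right side is finite, because ${\cal E}\le C\|\rho\|_2$ and $f_A''\ge A$. It is convex, hence continuous, in $\gamma$.

If $|u-v|$ is replaced by $\max(|u-v|,\epsilon)$, then (23) is Varadhan's lemma$^{[16]}$. Letting $\epsilon\to0$ gives the lower bound. For the upper bound, (14) shows that the omitted part of $\log w_\gamma$ is at most $C\sqrt\epsilon\,(R+N)$ for large $N$. Also $\langle e^R\rangle_0=1/Z_0\le e^{CN}$. By Hölder's inequality the upper limit is at most $\Phi(p\gamma,A)/p+C\sqrt\epsilon$, for each $p>1$ and small $\epsilon$. This proves (23).

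The point where $\Phi$ becomes positive can be found exactly. The function $h$ is convex, $h'\ge1/2$, and $h(x)/x$ decreases. The tangent at $\rho=1$ therefore gives $h(A\rho)\ge a_0+a_1\rho$, with $a_0,a_1\ge0$ and $a_0+a_1=h(A)$.

We have $\frac12\int(\rho-1)^2\ge{\cal E}$ by Parseval's identity. We also have $\int\rho\log\rho\ge{\cal E}$, which is the dual form of the Lebedev–Milin inequality$^{[17]}$. Integrating the tangent inequality twice, we obtain

$$I_A(\rho)\ge a_0\int\rho\log\rho+\frac{a_1}2\int(\rho-1)^2\ge h(A)\,{\cal E}(\rho).\tag{24}$$

For $\rho=1+2\epsilon\cos\theta$ the ratio $I_A/{\cal E}$ tends to $h(A)$ as $\epsilon\to0$. Thus $\Phi=0$ for $\gamma\le2h(A)=\gamma_*$, and $\Phi>0$ for $\gamma>\gamma_*$.

The grand canonical version of the Haar ensemble of levels is a determinantal process with a Hermitian kernel$^{[3]}$. For such a process with mean number of points $N$, Pemantle and Peres$^{[18]}$ proved that

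$${\rm Prob}(|{\cal F}-\langle{\cal F}\rangle|\ge a)\le5e^{-a^2/(16(a+2N))}$$

whenever adding a point changes ${\cal F}$ by at most one. Conditioning on exactly $N$ points costs a factor $C\sqrt N$, as above. Extensive observables are therefore exponentially concentrated in the Haar ensemble. For $\gamma<\gamma_*$, Eq. (20) with $p\gamma<\gamma_*$ gives $\langle{\cal F}\rangle_\gamma-\langle{\cal F}\rangle_0=o(N)$.

To treat ${\rm Tr}H^2$, regard $Z_\gamma=\int w_\gamma e^{-R}$ as a function of $t=N^2/b$, which tends to $A^2$. Since $R$ is concave in $t$, $\log Z_\gamma$ is convex. By (16),

$$-t\,\partial_t\log Z_\gamma=\langle{\rm Tr}H^2\rangle_\gamma-N/2.\tag{25}$$

By (13) and (23), $N^{-1}\log Z_\gamma$ converges to $\Phi(\gamma,A)$ plus a smooth function of $A$ that does not depend on $\gamma$. If $\gamma<\gamma_*(A)$, then $\Phi$ vanishes near $A$. Convexity shows that (25), divided by $N$, has the same limit as for $\gamma=0$.

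If $\gamma>\gamma_*(A)$, note that $\partial_Af_A''=h'(A\rho)\ge1/2$. Hence $I_{A+a}\ge I_A+a{\cal E}/2$ for $a>0$. Using also the convexity of $\Phi$ in $\gamma$, we find for $0<a<\gamma$

$$\Phi(\gamma,A+a)\le\Phi(\gamma-a,A)\le(1-a/\gamma)\,\Phi(\gamma,A).$$

The derivative of a convex function is at most its right difference quotient. Eq. (25) then gives

$$\liminf\frac{\langle{\rm Tr}H^2\rangle_\gamma-\langle{\rm Tr}H^2\rangle_0}N\ge\frac{A\,\Phi(\gamma,A)}{2\gamma}>0,$$

which completes the proof of (III).

When the exponent is lowered by a fixed amount, all the phases collapse. In (IV) we may assume $b\ge1$. Put $t_{jl}=\sqrt b\,|u_j-u_l|$ and $Y'=\min_j\sum_l\log(1+t_{jl})$. The phases have density proportional to $\prod_{j<l}g(t_{jl})$, where

$$g(t)=\frac{t^{2-\alpha}}{1+t^2}\le2(1+t)^{-\alpha}.$$

The argument leading to (17), with an arc of length $b^{-1/2}$, bounds the normalization below by $b^{-(N-1)/2}e^{-CN^2}$. It gives $\langle e^{\alpha NY'/4}\rangle\le e^{CN^2}$. So $Y'\le C_1N$, except with probability $e^{-N^2}$.

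Fix $j\ne k$, condition on all phases but $\theta_j$, and suppose that $\sum_{l\ne j}\log(1+t_{kl})\le C_1N$. Since $1+t_{jk}\le(1+t_{jl})(1+t_{kl})$, the conditional weight of $\theta_j$ is at most $e^{CN}(1+t_{jk})^{-\alpha(N-1)}$. By Jensen's inequality on an arc of length $b^{-1/2}$ at $u_k$, its integral is at least $b^{-1/2}e^{-CN}$. For a large constant $D$, the event $t_{jk}>D$ thus has conditional probability at most $e^{-N}$. A union bound over $j$ and $k$ shows that all $t_{jl}\le2D$ with probability tending to one.

The variances (2) then lie in $[c,1/2]$. A Hermitian Gaussian matrix with independent centered entries and such variances has GUE correlation functions, after unfolding, wherever its limiting level density is bounded below$^{[19]}$. This proves (IV). It applies in particular to independent uniform phases, $\alpha=2$.

Some questions remain open. We have not treated the borderline values $\gamma=2$ in (II) and $\gamma=\gamma_*$ in (III), nor values of $\gamma$ that grow with $N$ but are $o(N)$. Nor have we identified the limiting level statistics above the thresholds. Eq. (17) suggests that for $\gamma>2$ and $b\gg N^2$ the ensemble tunes itself to a critical point. What we have proved there is the persistence of level repulsion.

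In summary, both ingredients of the construction of Ref. [2] have sharp limits. A degenerate auxiliary matrix lowers the coupling needed for Poisson statistics from $N^2$ to $N$, and no weight lowers it further. Within the family (4), the repulsion exponent can be reduced by $2/N$ and no more before the Poisson regime is lost. In the critical regime the corresponding margin is $2A/[N(1-e^{-A})]$.
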